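# A short proof of the oracle property for partially functional linear regression in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

Kong et al. (2016) showed that penalized regression on estimated principal component scores and ultrahigh-dimensional scalar covariates has a local minimizer that selects the true model and converges at the oracle rate. We give a short proof of this theorem under weaker growth conditions. One weighted inequality for the estimated scores controls both the design matrix and the bias, after which the problem is one of ordinary least squares. The same inequality yields asymptotic normality of the scalar coefficients, with a correction to the limiting covariance.

*Some key words:* Functional principal component; Oracle estimator; Smoothly clipped absolute deviation; Variable selection.

## 1. Introduction

The main difficulty in Theorem 1 of Kong et al. (2016) is that a growing number $s_n$ of principal component scores must be estimated and then divided by standard deviations that tend to zero. Suppose that the $k$th eigenvalue gap is of order $k^{-a-1}$. The elementary bound $O_p(k^{a+1}n^{-1/2})$ on the $k$th eigenfunction error then bounds the total mean squared error of the standardized scores by $O_p(s_n^{3a+3}/n)$, which is too large. Lian (2013) used this elementary bound for purely functional predictors and obtained consistency when $s_n^{5a+3}=o(n)$.

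Kong et al. (2016) instead adapt the sharp bound $O_p(kn^{-1/2})$ of Hall & Horowitz (2007). They derive eight families of estimates for scores and cross-products, locate a constrained minimizer inside a small ball, and verify its optimality conditions. Later work, including Jirak & Wahl (2023) and Yan & Yao (2026), has refined the spectral analysis further.

Sharp eigenfunction bounds turn out to be unnecessary. A score depends on the eigenfunction error only through the seminorm defined by the sample covariance. In that seminorm, the elementary bound on the squared error gains a factor of the $k$th eigenvalue, which cancels the standardization. Summing over $k$ by Bessel's inequality saves another factor $s_n$. The result is $O_p(s_n^{2a+2}/n)$, which is exactly what the theorem needs. This is Lemma 2 below. The only perturbation result that we quote is Weyl's inequality.

Several ingredients are classical. The identity that starts the proof of Lemma 2 underlies the bounds of Davis & Kahan (1970) and Bosq (2000, Lemma 4.3). The advantage of covariance-weighted losses in principal component analysis is a theme of Reiß & Wahl (2020). Checking directly that the oracle estimator is a local minimizer is the approach of Kim et al. (2008), and Lemma 1 is a standard smoothing calculation (Tsybakov, 2009, §1.6). The contribution here is the weighted inequality and the reduction of the whole theorem to it.

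## 2. Regularity conditions and main theorems

### 2.1. Model and estimator

Consider independent and identically distributed observations from the model

$$
y_i=\sum_{j=1}^d\langle x_{ij},\beta_j\rangle+z_i^{\mathrm T}\gamma_0+\epsilon_i\qquad(i=1,\ldots,n),
$$

where $x_{ij}\in L^2[0,1]$ and $z_i\in\mathbb R^{p_n}$ are centred and square-integrable. The number $d$, the functions $\beta_j$ and the laws of $x_{ij}$ and $\epsilon_i$ do not depend on $n$. Let the covariance operator $K_j$ of $x_{ij}$ have eigenvalues $w_{j1}>w_{j2}>\cdots$ and orthonormal eigenfunctions $\phi_{jk}$, so that $\sum_kw_{jk}<\infty$. Write $\xi_{ijk}=\langle x_{ij},\phi_{jk}\rangle$ and $\beta_j=\sum_kb_{jk0}\phi_{jk}$. The significant predictors, those with nonzero coefficients, are the first $g$ curves and the first $q_n$ scalars.

The curves are observed through $W_{ijl}=x_{ij}(t_{ijl})+\varepsilon_{ijl}$ $(l=1,\ldots,m_{ij})$. The measurement errors are independent and centred, with bounded variances. The covariates, the measurement errors and the regression errors form three independent families.

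Let $\hat x_{ij}$ be the local linear smoother with kernel $\kappa$ and bandwidth $h_{ij}$. The operator $\hat K_j=n^{-1}\sum_i\hat x_{ij}\otimes\hat x_{ij}$ has eigenvalues $\hat w_{j1}\ge\hat w_{j2}\ge\cdots\ge0$ and a complete orthonormal system of eigenfunctions $\hat\phi_{jk}$, with the usual sign convention $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$. Put $\hat\xi_{ijk}=\langle\hat x_{ij},\hat\phi_{jk}\rangle$.

Let $\hat M_j$ be the $n\times s_n$ matrix $(\hat\xi_{ijk})$, and let $Z_l=(z_{1l},\ldots,z_{nl})^{\mathrm T}$. For $b_j\in\mathbb R^{s_n}$ and $\gamma\in\mathbb R^{p_n}$, the criterion is

$$
Q_n=\Big\|y-\sum_{j=1}^d\hat M_jb_j-\sum_{l=1}^{p_n}Z_l\gamma_l\Big\|^2
+2n\sum_{j=1}^dJ_{\lambda_{jn}}(\|b_j\|)+2n\sum_{l=1}^{p_n}J_{\lambda_n}(|\gamma_l|),
$$

where $\lambda_{jn}=\lambda_n(\sum_{k\le s_n}\hat w_{jk})^{1/2}$ and $J_\lambda$ is the smoothly clipped absolute deviation penalty (Fan & Li, 2001). We use only that $J_\lambda(t)=\lambda t$ on $[0,\lambda]$ and that $J_\lambda$ is constant on $[a_0\lambda,\infty)$, for a fixed $a_0>2$.

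Errors are measured in the standardized parameter $\tilde\eta$, whose entries are $w_{jk}^{1/2}b_{jk}$ $(j\le d,\ k\le s_n)$ and $\gamma_l$ $(l\le p_n)$. Its true value is $\tilde\eta_0$, with significant part $\tilde\eta_{10}$. Let $\tilde N$ be the $n\times(gs_n+q_n)$ matrix whose $i$th row $\tilde N_i^{\mathrm T}$ lists $w_{jk}^{-1/2}\xi_{ijk}$ $(j\le g,\ k\le s_n)$ and then $z_{il}$ $(l\le q_n)$. Define $\check N$ in the same way from the $\hat\xi_{ijk}$, and set $U_1=E(\tilde N_i\tilde N_i^{\mathrm T})$.

Throughout, $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius or Hilbert–Schmidt norm, and $c,C$ are positive constants that may change between occurrences.

### 2.2. Conditions

The first group of conditions concerns decay and growth rates.

(A1) For some $a>1$ and all $j,k$, $\;w_{jk}-w_{j,k+1}\ge ck^{-a-1}$.

(A2) For some $b>0$ and all $j,k$, $\;|b_{jk0}|\le Ck^{-b}$.

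(A3) $s_n^{2a+2}=o(n)$.

(A4) $n=O(s_n^{2b})$.

(A5) $q_n^2=o(n)$.

(A6) $\log(2p_n)=o(n\lambda_n^2)$.

(A7) $\lambda_n\to0$ and $\min_{l\le q_n}|\gamma_{l0}|/\lambda_n\to\infty$.

The second group concerns moments and sampling.

(B1) For all $j,k$, $\;E(\xi_{ijk}^4)\le Cw_{jk}^2$.

(B2) The curves are twice continuously differentiable, and $E\|x_{ij}''\|^2<\infty$.

(B3) The observation times are deterministic, and consecutive points of $0,t_{ij1},\ldots,t_{ijm_{ij}},1$ are between $c/m_{ij}$ and $C/m_{ij}$ apart. The kernel is a continuous, compactly supported density. It has mass on both sides of zero, as is necessary for the smoother to exist at both endpoints.

(B4) With $m_j=\min_im_{ij}$, we have $c\le h_{ij}m_j^{1/5}\le C$ and $m_jn^{-5/4}\to\infty$.

(B5) The error $\epsilon_i$ is centred and sub-Gaussian with variance $\sigma^2>0$. Uniformly in $l$ and $n$, $E\exp(cz_{il}^2)\le2$ and the eigenvalues of $U_1$ lie in $[c,C]$.

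The growth conditions of Kong et al. (2016) imply these. They use (A1)–(A3) and (A7), together with

$$
s_n^{a+4}=o(n),\quad n=o(s_n^{2b-1}),\quad s_n^{a+2}q_n^2=o(n),\quad p_n=O\{\exp(n^\alpha)\},\quad n^{2\alpha}+q_n+s_n=o(n\lambda_n^2)
$$

for some $\alpha\in(0,1/2)$. This comparison follows the way the conditions are invoked in their supplementary proofs. Conditions (B1)–(B5) paraphrase the parts of their regularity conditions that are needed here, and have not been collated with the printed wording.

### 2.3. Main theorems

The oracle estimator is the least squares fit on the significant predictors, with all other coefficients set to zero. Denote it by $(\hat b_1,\ldots,\hat b_d,\hat\gamma)$, its standardized version by $\check\eta$, and the significant part of $\check\eta$ by $\check\eta_1$.

**Theorem 1.** *Assume (A1)–(A7) and (B1)–(B5). With probability tending to one, $\check\eta$ is uniquely defined, is a local minimizer of $Q_n$, and selects exactly the significant functional and scalar predictors. Moreover,*

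$$
\|\check\eta-\tilde\eta_0\|=O_p\big[\{(q_n+s_n)/n\}^{1/2}\big].
$$

This contains Theorem 1 of Kong et al. (2016). In particular, $\hat\gamma$ converges at the displayed rate. Since (A1) gives $w_{jk}\ge ck^{-a}$, the unstandardized $\hat b_j$ converge at that rate multiplied by $s_n^{a/2}$.

The next result is a by-product and is not used in proving Theorem 1. Let $\gamma^{(1)}$ consist of the first $q_n$ entries of $\gamma$, and let $V_n$ be the lower right $q_n\times q_n$ block of $U_1^{-1}$.

**Theorem 2.** *Under the same conditions, for any deterministic unit vectors $u_n\in\mathbb R^{q_n}$,*

$$
n^{1/2}(u_n^{\mathrm T}V_nu_n)^{-1/2}\,u_n^{\mathrm T}(\hat\gamma^{(1)}-\gamma_0^{(1)})\to N(0,\sigma^2)
$$

*in distribution.*

The matrix $V_n^{-1}$ is the covariance of the significant scalar covariates after their linear regression on the scores is removed, as in the fixed-dimensional result of Shin (2009). The limit differs from the one derived by Kong et al. (2016); see Remark 1.

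## 3. Auxiliary lemmas

Lemma 1 shows that smoothing the curves has a negligible effect.

**Lemma 1.** *Under (B1)–(B4), for each $j$,*

$$
\sum_{i=1}^n\|\hat x_{ij}-x_{ij}\|^2=o_p(1),\qquad\|\hat K_j-K_j\|_{\mathrm F}=O_p(n^{-1/2}).
$$

Lemma 2 contains all that is needed about principal components. Theorem 1 uses only the first term in braces.

**Lemma 2.** *Under (A1), (A3) and (B1)–(B4), for each $j$,*

$$
\sum_{k=1}^{s_n}k^{-2a-2}\Big\{w_{jk}^{-1}\sum_{i=1}^n(\hat\xi_{ijk}-\xi_{ijk})^2+n\|\hat\phi_{jk}-\phi_{jk}\|^2\Big\}=O_p(1).
$$

## 4. Proofs of lemmas

*Proof of Lemma 1.* Fix one curve and omit $i$ and $j$. With $u_l=(t_l-t)/h$, the smoother is $\hat x(t)=\sum_lL_l(t)W_l$, where

$$
L_l(t)=\frac{\kappa(u_l)}{mh}(1,0)S(t)^{-1}(1,u_l)^{\mathrm T},\qquad
S(t)=\sum_l\frac{\kappa(u_l)}{mh}(1,u_l)^{\mathrm T}(1,u_l).
$$

On each side of zero, choose two disjoint closed intervals on which $\kappa\ge c$. For large $n$ and every $t$, both intervals on at least one side contain $cmh$ or more of the $u_l$, so the eigenvalues of $S(t)$ are bounded below. Hence $|L_l(t)|\le C/(mh)$, and only the $O(mh)$ weights with $|t_l-t|\le Ch$ can be nonzero.

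Given $x$, the variance of $\hat x(t)$ is therefore at most $C/(mh)$. The weights reproduce linear functions, so Taylor's formula and the Cauchy–Schwarz inequality bound the squared bias by $Ch^3\int_{|u-t|\le Ch}x''(u)^2\,du$. Integrating over $t$ gives

$$
E\|\hat x-x\|^2\le C\{h^4E\|x''\|^2+(mh)^{-1}\}=o(n^{-1})
$$

uniformly in $i$, which proves the first claim.

Let $\tilde K=n^{-1}\sum_ix_i\otimes x_i$. Independence and (B1) give $E\|\tilde K-K\|_{\mathrm F}^2\le n^{-1}E\|x_1\|^4\le Cn^{-1}(\sum_kw_k)^2$. By the first claim and the Cauchy–Schwarz inequality,

$$
\|\hat K-\tilde K\|_{\mathrm F}\le n^{-1}\sum_i(2\|x_i\|+\|\hat x_i-x_i\|)\|\hat x_i-x_i\|=o_p(n^{-1/2}).\qquad\square
$$

*Proof of Lemma 2.* Omit $j$, and put $\delta_k=ck^{-a-1}$ with $c$ as in (A1). Then $\delta_k\le w_k$, and $|w_l-w_k|\ge\delta_k$ for $l\ne k$. By Lemma 1 and (A3), we may work on the event $\|\hat K-K\|\le\delta_{s_n}/2$. Weyl's inequality states that the ordered eigenvalues of compact nonnegative operators satisfy $\sup_l|\hat w_l-w_l|\le\|\hat K-K\|$. Thus

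$$
|\hat w_k-w_k|\le\delta_k/2\le|\hat w_l-w_k|\qquad(k\le s_n,\ l\ne k).\tag{1}
$$

Fix $k\le s_n$. Write $e_k=\hat\phi_k-\phi_k$, $\theta_l=\langle\phi_k,\hat\phi_l\rangle$ and $r_k=\|(\hat K-K)\phi_k\|$. Since $K\phi_k=w_k\phi_k$,

$$
r_k^2=\sum_l(\hat w_l-w_k)^2\theta_l^2.
$$

In the basis $(\hat\phi_l)$, the coordinates of $e_k$ are $1-\theta_k$ and $-\theta_l$ $(l\ne k)$. As $0\le\theta_k\le1$, (1) gives

$$
(1-\theta_k)^2\le1-\theta_k^2=\sum_{l\ne k}\theta_l^2\le4r_k^2/\delta_k^2.
$$

It follows that $\|e_k\|^2\le8r_k^2/\delta_k^2$ and $\|(\hat K-w_kI)e_k\|^2\le r_k^2+(\delta_k/2)^2(1-\theta_k)^2\le2r_k^2$. Therefore

$$
\langle\hat Ke_k,e_k\rangle=w_k\|e_k\|^2+\langle(\hat K-w_kI)e_k,e_k\rangle
\le\frac{8w_kr_k^2}{\delta_k^2}+\frac{4r_k^2}{\delta_k}\le\frac{12w_kr_k^2}{\delta_k^2}.\tag{2}
$$

Now $\hat\xi_{ik}-\xi_{ik}=\langle\hat x_i,e_k\rangle+\langle\hat x_i-x_i,\phi_k\rangle$ and $\sum_i\langle\hat x_i,e_k\rangle^2=n\langle\hat Ke_k,e_k\rangle$. Using (2) and $\delta_k^2/w_k\le w_1$, we obtain

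$$
\delta_k^2\Big\{w_k^{-1}\sum_i(\hat\xi_{ik}-\xi_{ik})^2+n\|e_k\|^2\Big\}\le32nr_k^2+2w_1\sum_i\langle\hat x_i-x_i,\phi_k\rangle^2.
$$

By Bessel's inequality, the sum of the right-hand side over $k$ is at most

$$
32n\|\hat K-K\|_{\mathrm F}^2+2w_1\sum_i\|\hat x_i-x_i\|^2,
$$

which is $O_p(1)$ by Lemma 1. $\square$

## 5. Proofs of main theorems

*Proof of Theorem 1.* We first reduce the model to a well-conditioned linear regression with bounded bias. The entries of $\tilde N$ have bounded fourth moments, so

$$
E\|n^{-1}\tilde N^{\mathrm T}\tilde N-U_1\|_{\mathrm F}^2\le C(gs_n+q_n)^2/n\to0.
$$

In particular $\|\tilde N\|=O_p(n^{1/2})$. Lemma 2 and (A3) give the first of the following relations, and the second follows from it:

$$
\|\check N-\tilde N\|_{\mathrm F}^2=O_p(s_n^{2a+2})=o_p(n),\qquad\|n^{-1}\check N^{\mathrm T}\check N-U_1\|=o_p(1).\tag{3}
$$

Write $y=\check N\tilde\eta_{10}+\zeta$ with $\zeta=\epsilon+\rho$, where

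$$
\rho_i=\sum_{j\le g}\sum_{k\le s_n}(\xi_{ijk}-\hat\xi_{ijk})b_{jk0}+\nu_i,\qquad\nu_i=\sum_{j\le g}\sum_{k>s_n}\xi_{ijk}b_{jk0}.
$$

Conditions (A3) and (A4) force $s_n\to\infty$ and $b>a+1$. The scores of each curve are uncorrelated, so

$$
E\|\nu\|^2\le Cns_n^{-2b}\sum_{j\le g}\sum_{k>s_n}w_{jk}\to0.
$$

By the Cauchy–Schwarz inequality and Lemma 2,

$$
\|\rho-\nu\|^2\le O_p(1)\sum_{j\le g}\sum_{k\le s_n}k^{2a+2}b_{jk0}^2w_{jk}=O_p(1).
$$

Thus $\|\rho\|=O_p(1)$.

Next we record two bounds for linear functions of $\zeta$. Let a matrix $A$ and at most $p_n$ vectors $v_l$ be functions of the covariates and measurement errors. Conditionally on these variables, $\|A\epsilon\|^2$ has mean $\sigma^2\|A\|_{\mathrm F}^2$. By the sub-Gaussian tail bound, $\max_l|v_l^{\mathrm T}\epsilon|$ exceeds $t\max_l\|v_l\|$ with conditional probability at most $2p_n\exp(-ct^2)$. Together with $\|\rho\|=O_p(1)$ and (A6), this gives

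$$
\|A\zeta\|\le O_p(1)\|A\|_{\mathrm F},\qquad\max_l|v_l^{\mathrm T}\zeta|\le o_p(n^{1/2}\lambda_n)\max_l\|v_l\|.\tag{4}
$$

We apply (4) first to the estimation error. By (3), with probability tending to one, $H=(\check N^{\mathrm T}\check N)^{-1}\check N^{\mathrm T}$ exists and all its rows have norm at most $Cn^{-1/2}$, because $HH^{\mathrm T}=(\check N^{\mathrm T}\check N)^{-1}$. Since $\check\eta_1-\tilde\eta_{10}=H\zeta$,

$$
\|\check\eta-\tilde\eta_0\|=O_p\big[\{(q_n+s_n)/n\}^{1/2}\big],\qquad\max_{l\le q_n}|\hat\gamma_l-\gamma_{l0}|=o_p(\lambda_n).
$$

The first relation is the asserted rate. For each $j\le g$, fix $k$ with $b_{jk0}\ne0$. Applying (4) to the corresponding row of $H$ shows that $\hat b_{jk}\to b_{jk0}$ in probability. Also $\lambda_{jn}^2\le\lambda_n^2n^{-1}\sum_i\|\hat x_{ij}\|^2=o_p(1)$. Hence, by (A7), with probability tending to one,

$$
\|\hat b_j\|>a_0\lambda_{jn}\quad(j\le g),\qquad|\hat\gamma_l|>a_0\lambda_n\quad(l\le q_n).\tag{5}
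$$

In particular, exactly the significant predictors are selected.

We now apply (4) to the residual $R=(I-P)\zeta$, where $P=\check NH$ is an orthogonal projection. By definition, $\|\hat M_j\|_{\mathrm F}=n^{1/2}\lambda_{jn}/\lambda_n$, which is positive with probability tending to one by Lemma 1. Markov's inequality, (B5) and $\log p_n=o(n)$ give

$$
\operatorname{pr}\big(\max_l\|Z_l\|^2>n/c\big)\le p_n(2/e)^n\to0.
$$

Take $A=\hat M_j^{\mathrm T}(I-P)$ and $v_l=(I-P)Z_l$ in (4). As $n^{1/2}\lambda_n\to\infty$, with probability tending to one,

$$
\|\hat M_j^{\mathrm T}R\|<n\lambda_{jn}\quad(j>g),\qquad|Z_l^{\mathrm T}R|<n\lambda_n\quad(l>q_n).\tag{6}
$$

Finally, suppose that (5) and (6) hold, and add sufficiently small increments $u_j$ to $\hat b_j$ and $t_l$ to $\hat\gamma_l$. By (5), the penalties on the significant predictors do not change, and $R$ is orthogonal to their columns. The remaining penalties are in their linear range. The change in $Q_n$ is therefore

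$$
\Big\|\sum_j\hat M_ju_j+\sum_lZ_lt_l\Big\|^2
+2\sum_{j>g}\big(n\lambda_{jn}\|u_j\|-R^{\mathrm T}\hat M_ju_j\big)
+2\sum_{l>q_n}\big(n\lambda_n|t_l|-R^{\mathrm T}Z_lt_l\big),
$$

which is nonnegative by (6). Thus $\check\eta$ is a local minimizer. $\square$

*Proof of Theorem 2.* Extend $u_n$ to a vector $\bar u$ by $gs_n$ leading zeros, and put

$$
v=n^{1/2}H^{\mathrm T}\bar u,\qquad v_0=n^{-1/2}\tilde NU_1^{-1}\bar u.
$$

Then $n^{1/2}u_n^{\mathrm T}(\hat\gamma^{(1)}-\gamma_0^{(1)})=v^{\mathrm T}(\epsilon+\rho)$, and (3) gives $\|v\|=O_p(1)$ and $\|v-v_0\|=o_p(1)$.

Since $\check N^{\mathrm T}v=n^{1/2}\bar u$, the vector $v$ is orthogonal to the columns of $\hat M_1,\ldots,\hat M_g$. Let $f_j=\sum_{k\le s_n}b_{jk0}\phi_{jk}$, and let $f_j^\perp$ be its component orthogonal to $\hat\phi_{j1},\ldots,\hat\phi_{js_n}$. Up to a linear combination of those columns, $\rho$ has entries

$$
\nu_i+\sum_{j\le g}\langle x_{ij}-\hat x_{ij},f_j\rangle+\sum_{j\le g}\langle\hat x_{ij},f_j^\perp\rangle.
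$$

The first two terms define vectors of norm $o_p(1)$. On the event used in the proof of Lemma 2, Weyl's inequality gives $\hat w_{j,s_n+1}\le w_{js_n}$. The Cauchy–Schwarz inequality and Lemma 2 then yield

$$
\sum_i\langle\hat x_{ij},f_j^\perp\rangle^2\le nw_{js_n}\Big\|\sum_{k\le s_n}b_{jk0}(\phi_{jk}-\hat\phi_{jk})\Big\|^2=O_p(s_nw_{js_n}).
$$

This is $o_p(1)$ because the eigenvalues are decreasing and summable. Hence $v^{\mathrm T}\rho=o_p(1)$.

The conditional variance of $(v-v_0)^{\mathrm T}\epsilon$ is $\sigma^2\|v-v_0\|^2$, so this term is also $o_p(1)$. Lastly, $v_0^{\mathrm T}\epsilon$ is a sum of independent centred variables with total variance $\sigma^2u_n^{\mathrm T}V_nu_n\ge c$. Their fourth moments sum to at most $C(gs_n+q_n)^2/n\to0$, and Lyapunov's central limit theorem applies. $\square$

*Remark 1.* Let $\Sigma_1$ and $\hat\Sigma_1$ be the population and sample second-moment matrices of the significant scalar covariates. The supplementary proof of Kong et al. (2016) assigns to $n^{1/2}\hat\Sigma_1(\hat\gamma^{(1)}-\gamma_0^{(1)})$ the asymptotic covariance $\sigma^2\Sigma_1+B_n$. Here $B_n$ is the covariance of a sum in which every term contains a factor $b_{jk0}E(\xi_{ijk'}z_{il})$ with $k'\ne k$.

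This formula cannot hold in general. Take $d=g=p_n=q_n=1$, a Gaussian curve with cosine eigenfunctions and $w_{1k}=k^{-8}$, and $\beta_1=\phi_{11}$. Let $z_i$ be $w_{11}^{-1/2}\xi_{i11}$ plus an independent standard normal variable. Then $B_n=0$ and $\Sigma_1=2$, so the formula gives $n^{1/2}(\hat\gamma-\gamma_0)$ the limiting variance $\sigma^2/2$. However, $V_n=1$, and by Theorem 2 the variance is $\sigma^2$. Choosing another consistent local minimizer does not help: with probability tending to one it lies where both penalties are constant, and so equals the least squares fit. The discrepancy comes from the term $n^{-1/2}\sum_iz_i\sum_k\xi_{i1k}(\hat b_{1k}-b_{1k0})$ in the normal equation, which need not be negligible when the scalar and functional covariates are correlated.
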